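# Lower Bounds for Greedy Resampling in Linear Ensemble Kalman Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harris and Schillings proposed to improve Ensemble Kalman Inversion (EKI) by repeatedly rebuilding the ensemble from $J$ greedily selected eigenvectors of the prior covariance. We study how many resampling stages this requires in the worst case. The setting is a linear problem with forward operator of norm at most one, prior eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, ensemble size $2\le J\le n/2$ and regularisation weight $\beta\le\lambda_n/160$. We construct problems on which greedy resampling needs at least a constant multiple of $(\beta J)^{-1}\sum_{k\ge4}\lambda_k\,\log(1/\varepsilon)$ stages to reduce the objective gap by a factor $\varepsilon\le1/32$. This is sharp whenever $\lambda_2/\lambda_4$ is bounded, and the construction extends to rules with look-ahead and exchanges. For every prior spectrum, we also determine up to absolute constants the best worst-case number of stages over all selection rules. It is attained in expectation by a random rule that uses neither the model nor the data. Greedy resampling is slower than this rule by a factor of order $J^{\alpha-1}$ when $\lambda_k=k^{-\alpha}$ with $\alpha>1$, and by a factor exponential in $J$ when the eigenvalues decay geometrically.

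## 1 Introduction

Many inverse problems have far more unknowns than the number of model runs that can be carried out at once. Ensemble Kalman Inversion (EKI) is attractive in this situation, because it evolves a small number of particles using only evaluations of the model. However, the particles never leave the affine hull of the initial ensemble (Iglesias et al., 2013). A small ensemble must therefore be placed well, or be replaced from time to time.

Harris and Schillings (2025) do both. They choose $J$ eigenvectors of the prior covariance one at a time, always adding the one that lowers the attainable objective most. They then arrange the particles so that EKI finds the best point in the chosen subspace, and repeat the procedure around the new ensemble mean. In their experiments, greedy selection comes close to exhaustive search in a single stage, and greedy resampling is the most accurate variant. They give no convergence rate and leave the choice of ensemble sizes and resampling times for future work.

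This work determines how far that resampling scheme can be improved by changing the selection rule, in the worst case over linear problems with small regularisation weight. With a suitable rule, the number of stages is bounded independently of the $J$ largest prior eigenvalues. With the greedy rule, every eigenvalue from the fourth onwards contributes to it, however large $J$ is.

### 1.1 Literature overview

The continuous-time analysis of EKI goes back to Schillings and Stuart (2017), and its Tikhonov-regularised form to Chada et al. (2020). Parzer and Scherzer (2022) relate its accuracy to low-rank approximation of the prior. Other ways to leave the initial subspace include dropout (Liu et al., 2025; Che et al., 2026) and noise injection (Latz et al., 2026). These works establish convergence rates for their respective algorithms.

One stage of eigenvector selection is a sparse ridge regression problem, and the greedy rule is forward selection. Das and Kempe (2011) and Xie and Deng (2020) give guarantees for a single run of forward selection. Foster et al. (2015) and Yi and Li (2026) give hardness results for the selection problem. It is classical that forward selection can miss variables that are useful only jointly, and our main example uses this idea. A failure in one run does not imply a slow rate, since the next run starts from a different residual. Our example reproduces the failure at every stage.

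Repeated resampling is a block coordinate descent method. Single-coordinate methods have rates governed by a trace (Nesterov, 2012; Nutini et al., 2015). For quadratics, blocks can replace the trace by a spectral tail. This is achieved by determinantal sampling (Rodomanov and Kropotov, 2020; Mutný et al., 2020), which uses minors of a curvature matrix, and by dense random sketches (Dereziński and Rebrova, 2024). Diakonikolas and Orecchia (2018) showed that exact minimisation over one fixed block removes the smoothness constant of that block from the rate. Their result is the closest precedent for our upper bound.

Rank-one perturbations of the identity have served as hard examples for particular update orders (Tu et al., 2017; Sun and Ye, 2021). We use a weighted version against arbitrary orders. We are not aware of an earlier lower bound on the rate of greedy resampling.

### 1.2 Main ideas and contributions of the paper

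Consider linear problems with $\|A\|\le1$, $2\le J\le n/2$ and $\beta\le\lambda_n/160$, and put $\Theta_r:=\sum_k\min(\lambda_k,\lambda_r)$. We count the stages needed in the worst case to reduce the objective gap by a factor $\varepsilon\le1/32$.

- We prove that greedy resampling needs at least order $\Theta_4(\beta J)^{-1}\log(1/\varepsilon)$ stages. The same expression with $\Theta_2$ is an upper bound. The main construction is an explicit orbit in which the rule alternates forever between two index sets.
- We extend the lower bound, with $\Theta_{4r}$, to rules that build the index set from scratch by discarding indices and adding optimal batches of at most $r\le J/2$ indices. Greedy selection in batches of $r$ attains the bound with $\Theta_{r+1}$.
- We show that the best possible rule needs order $\tau_J\beta^{-1}\log(1/\varepsilon)$ stages, for an explicit function $\tau_J$ of the prior spectrum. The upper and lower bounds use the same $J$, which matters when the eigenvalues decay quickly.
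- We attain this order in expectation with a random rule that depends only on the prior. With exact subspace minimisation, its guarantee also holds for convex misfits with Lipschitz gradient.

Sections 2 and 3 describe the problem and the resampling scheme. Section 4 states the results, Section 5 applies them to two families of priors, and Section 6 concludes. The appendices contain the technical lemmas and the main proofs.

### 1.3 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $|u|_R^2:=u^\top R^{-1}u$. We work in an orthonormal eigenbasis of the prior covariance, so that $R=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_1\ge\dots\ge\lambda_n>0$. For an index set $T$, the span of the corresponding eigenvectors is $X_T$. The vector of ones is $\mathbf 1$, and $t_+:=\max(t,0)$. The symbol $\asymp$ denotes equality up to constant factors.

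## 2 Inverse Problem

Given a linear forward operator $A$ and data $y$, we seek the minimiser $u^*$ of

$$\Phi(u):=\frac12|Au-y|^2+\frac\beta2|u|_R^2 .$$

Its Hessian is $H=A^\top A+\beta R^{-1}$. We measure accuracy by the gap

$$\Delta(u):=\Phi(u)-\Phi(u^*)=\tfrac12(u-u^*)^\top H(u-u^*).$$

A pair $(A,y)$ is *admissible* if $\|A\|\le1$. This can always be arranged by rescaling $A$, $y$ and $\beta$.

**Assumption 2.1.** We have $1\le J<n$ and $0<8\beta\le\lambda_n$.

This is a small-noise regime, in which the data can inform every mode. Remark 4.7 discusses larger $\beta$.

## 3 Ensemble Kalman Inversion with Resampling

### 3.1 Reduction to subspace minimisation

Deterministic EKI for $\Phi$ moves each particle according to $\dot u^{(i)}=-C\nabla\Phi(u^{(i)})$, where $C$ is the current empirical covariance. The mean satisfies the same equation. Let $u_0=0$ be the prior mean and let $u_t$ be the ensemble mean after stage $t$.

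In stage $t$, the algorithm AdaptSelect of Harris and Schillings (2025, Section 4.3) selects a set $\mathcal J_t$ of $J$ indices. It places the particles in $u_{t-1}+X_{\mathcal J_t}$, with their mean at the minimiser of $\Phi$ over this affine space. The gradient at that point is orthogonal to $X_{\mathcal J_t}$, which contains the range of $C$. The mean therefore does not move, and

$$u_t=\operatorname{argmin}\{\Phi(u):u\in u_{t-1}+X_{\mathcal J_t}\},\qquad|\mathcal J_t|=J,\tag{3.1}$$

for every choice of resampling times. We call (3.1) an *exact stage*. Stages are exact unless stated otherwise.

More generally, a *damped stage* is any step satisfying

$$u_t-u_{t-1}\in X_{\mathcal J_t},\qquad|\mathcal J_t|=J,\qquad\langle\nabla\Phi(u_t),u_t-u_{t-1}\rangle\le0.\tag{3.2}$$

This includes running EKI for any time from any ensemble in $u_{t-1}+X_{\mathcal J_t}$ with mean $u_{t-1}$. To see this, write $\Phi=\frac12|F|^2$ with $F$ affine. By Corollary 4.3 of Harris and Schillings (2025), $F(u_t)=MF(u_{t-1})$ for a symmetric matrix $0\preceq M\preceq\mathrm{Id}$. The inner product in (3.2) equals $F(u_{t-1})^\top M(M-\mathrm{Id})F(u_{t-1})\le0$.

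### 3.2 Selection rules

Within stage $t$, the *value* of an index set $T$ is the minimum of $\Phi$ over $u_{t-1}+X_T$.

**Definition 3.1.** A selection rule is *$r$-local* if, in every stage, it starts from the empty set and reaches $\mathcal J_t$ by finitely many moves of the following form.

1. Discard any of the current indices, possibly none.
2. Choose a batch size $r'\in\{1,\dots,r\}$ such that the enlarged set will have at most $J$ elements.
3. Add a batch of $r'$ indices that gives the smallest value among all batches of that size.

Discards, batch sizes, ties and stopping may be decided in any way.

The algorithm Greedy of Harris and Schillings is $1$-local, and remains so if it is followed by best single exchanges. Look-ahead of depth $r$ within the budget $J$ is $r$-local. The *$r$-batch greedy rule* adds $\lfloor J/r\rfloor$ optimal batches of size $r$, and then one smaller optimal batch if needed. It is Greedy for $r=1$ and exhaustive search for $r=J$.

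## 4 Worst-Case Analysis of Resampling

Recall that $\Theta_r=\sum_k\min(\lambda_k,\lambda_r)$. Define $s_J>0$ and $\tau_J$ by

$$\sum_{k=1}^n\Big(1-\frac{s_J}{\lambda_k}\Big)_+=J,\qquad\tau_J:=\frac1J\sum_{k=1}^n\min(\lambda_k,s_J).\tag{4.1}$$

**Lemma 4.1.** For $1\le J<n$, the number $s_J$ is well defined, and

$$s_J=\max_{J<m\le n}\frac{m-J}{\sum_{k\le m}\lambda_k^{-1}},\qquad s_J\le\tau_J\le\frac{\Theta_{J+1}}J,\qquad\tau_J\le2s_J+\frac1J\sum_{k>2J}\lambda_k .$$

If $n\ge2J$, then also $\tau_J\ge\Theta_{2J}/(2J)$.

*Proof.* The function $s\mapsto\sum_k(1-s/\lambda_k)_+$ decreases continuously and strictly from $n$ to $0$ on $[0,\lambda_1]$. At $s_J$ it is at least $\sum_{k\le m}(1-s_J/\lambda_k)$ for every $m$, with equality for $m=\#\{k:\lambda_k>s_J\}$. This gives the formula for $s_J$.

Its value at $\lambda_{J+1}$ is less than $J$. Hence $s_J<\lambda_{J+1}$, which gives the middle inequalities. The next inequality is immediate from (4.1). Finally, its value at $\lambda_{2J}/2$ is at least $J$, so $s_J\ge\lambda_{2J}/2$. ∎

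The maximum defining $s_J$ is familiar from best $J$-term approximation of ellipsoids (Stepanets, 2001).

### 4.1 Greedy and local selection

The following theorem is our main result.

**Theorem 4.2.** Let Assumption 2.1 hold, let $r\ge1$ and $2r\le J\le n/2$, and suppose that $\Theta_{4r}\ge320\beta J$. There is an admissible pair $(A,y)$ with $0<\Phi(u^*)\le\Delta(0)$ such that every $r$-local rule satisfies

$$\Delta(u_N)\ge\frac1{16}\exp\Big(-\frac{960\,\beta JN}{\Theta_{4r}}\Big)\Delta(0)\qquad\text{for all }N\ge0 .$$

The proof is in Appendix B.2. Since $\Phi(u^*)\le\Delta(0)$, the bound also applies to the ratio of objective values used by Harris and Schillings, through $\Phi(u_N)/\Phi(u^*)\ge1+\Delta(u_N)/\Delta(0)$.

The main construction divides the leading eigenvectors into two groups, $P$ and $Q$. Rapid progress requires both groups in the same stage, and a few indices from the second group help very little. A third group $L$, of size $J-|P|$, is knocked out of equilibrium whenever $P$ or $Q$ moves. Correcting $L$ always gains slightly more than starting on the other group. The rule therefore selects $P\cup L$ and $Q\cup L$ in turn.

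### 4.2 Arbitrary selection

To assess this loss, we need the best rate that any rule can achieve. The next bound holds even if the whole sequence of index sets is planned with knowledge of $A$, $y$ and $u^*$.

**Theorem 4.3.** Let Assumption 2.1 hold and suppose that $N_0:=\lfloor\tau_J/(43\beta)\rfloor\ge1$. There is an admissible pair $(A,y)$ with $0<\Phi(u^*)\le\Delta(0)$ and the following properties.

1. Every sequence of $N\le N_0$ damped stages satisfies $\Delta(u_N)\ge\Delta(0)/4$.
2. Every sequence of exact stages satisfies, for all $N\ge0$,

$$\Delta(u_N)\ge16^{-\lceil N/N_0\rceil}\Delta(0)\ge\frac1{16}\exp\Big(-\frac{240\,\beta N}{\tau_J}\Big)\Delta(0).$$

The proof is in Appendix B.1.

### 4.3 Blind selection and convex misfits

Define

$$p_k:=\Big(1-\frac{s_J}{\lambda_k}\Big)_+,\qquad q_k:=\frac{\min(\lambda_k,s_J)}{\tau_J}.$$

Both vectors lie in $[0,1]^n$ and sum to $J$. They depend only on $J$ and the ratios of the prior eigenvalues.

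**Algorithm Blind.** Independently in each stage:

1. Set $\pi=p$ or $\pi=q$, each with probability $1/2$.
2. Divide $[0,J)$ into consecutive half-open intervals of lengths $\pi_1,\dots,\pi_n$.
3. Draw $U$ uniformly from $[0,1)$, and select the indices whose intervals contain one of $U,U+1,\dots,U+J-1$.

Steps 2 and 3 are systematic sampling (Madow, 1949). They return exactly $J$ indices and include $k$ with probability $\pi_k$. The exact stage then requires $A$ only at the current mean and on the selected eigenvectors, so no adjoint is needed.

**Theorem 4.4.** Let Assumption 2.1 hold. Let $\Phi=\ell+\frac\beta2|\cdot|_R^2$, where $\ell$ is convex with $1$-Lipschitz gradient, and let $\Delta=\Phi-\min\Phi$. This includes every admissible linear problem. From any starting point $u_0$, the iteration (3.1) with Algorithm Blind satisfies

$$\mathbb E\,\Delta(u_N)\le\Big(1-\frac\beta{9\tau_J+4\beta}\Big)^N\Delta(u_0).$$

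The proof is in Appendix B.3. Exhaustive search in each stage satisfies the same bound deterministically, since the best index set does at least as well as a random one. Applying this observation to each batch gives a counterpart to Theorem 4.2.

**Corollary 4.5.** Under Assumption 2.1, for $1\le r\le J$ and every admissible pair, the $r$-batch greedy rule satisfies

$$\Delta(u_N)\le\exp\Big(-\frac{\beta JN}{20\,\Theta_{r+1}}\Big)\Delta(0).$$

*Proof.* Let $u$ be the minimiser for the current partial set $T$. By Theorem 4.4 with $r$ in place of $J$, there is a set $S$ of size $r$ such that minimising over $u+X_S$ multiplies the gap by at most $1-\beta/(9\tau_r+4\beta)$. Some batch of size $r$ contains $S\setminus T$, so the optimal batch does at least as well. Lemma 4.1 and $8\beta\le\lambda_n$ give $9\tau_r+4\beta\le10\Theta_{r+1}/r$. Each stage contains $\lfloor J/r\rfloor\ge J/(2r)$ full batches. ∎

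**Remark 4.6.** Greedy can also be repaired by starting every stage from $\{1,\dots,h\}$ with $h<J$, in the spirit of Diakonikolas and Orecchia (2018). At each partial minimiser, $g=\nabla\Phi$ vanishes on these indices, so $2\beta\Delta\le\sum_{k>h}\lambda_kg_k^2$. Adding index $k$ gains at least $g_k^2/(2H_{kk})$, and $H_{kk}\le9/8$. A stage therefore multiplies the gap by at most

$$\Big(1-\frac{8\beta}{9\sum_{k>h}\lambda_k}\Big)^{J-h}.$$

**Remark 4.7.** If $\lambda_n<8\beta$, Theorems 4.2 and 4.3 remain valid with $n$, $\Theta_r$ and $\tau_J$ computed from only those eigenvalues that are at least $8\beta$. This is because Lemma A.1 allows $A$ to vanish on the other eigenvectors. Theorem 4.4 holds for every $\beta>0$, with the same proof, if $p$, $q$ and $\tau_J$ are computed from $\lambda_k+\beta$.

## 5 Examples

For a given rule, let $N(\varepsilon)$ be the smallest $N$ such that $\mathbb E\,\Delta(u_N)\le\varepsilon\Delta(0)$ for all admissible pairs. Write $N_r$ for the $r$-batch greedy rule, $N_{\rm blind}$ for Algorithm Blind, and $N_{\rm best}$ for the minimum over all rules.

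**Corollary 5.1.** Let $r\ge1$, $2r\le J\le n/2$, $0<\beta\le\lambda_n/160$ and $0<\varepsilon\le1/32$. There are absolute constants $c,C>0$ such that

$$c\,\frac{\Theta_{4r}}{\beta J}\le\frac{N_r(\varepsilon)}{\log(1/\varepsilon)}\le C\,\frac{\Theta_{r+1}}{\beta J},\qquad c\,\frac{\tau_J}\beta\le\frac{N_{\rm best}(\varepsilon)}{\log(1/\varepsilon)}\le\frac{N_{\rm blind}(\varepsilon)}{\log(1/\varepsilon)}\le C\,\frac{\tau_J}\beta .$$

The first lower bound holds for every $r$-local rule.

*Proof.* We have $\Theta_{4r}\ge2J\lambda_n\ge320\beta J$ and $\tau_J\ge\Theta_{2J}/(2J)\ge160\beta$. Apply Theorems 4.2–4.4 and Corollary 4.5, noting that $\log(1/(16\varepsilon))\ge\frac15\log(1/\varepsilon)$. ∎

For $\lambda_k=k^{-\alpha}$ with $\alpha>1$, we have $\Theta_r\asymp r^{1-\alpha}$, and Lemma 4.1 gives $\tau_J\asymp J^{-\alpha}$. For $\lambda_k=\rho^k$ with $0<\rho<1$, taking $m=J+1$ in Lemma 4.1 gives $s_J\ge(1-\rho)\rho^{J+1}$, and hence $\tau_J\asymp\rho^J$.

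The table lists the resulting orders of $\beta N(\varepsilon)/\log(1/\varepsilon)$ under the assumptions of Corollary 5.1. The constants depend only on $\alpha$ or $\rho$.

| Prior | Greedy | Blind and best rule | Ratio |
|---|---|---|---|
| $\lambda_k=k^{-\alpha}$ | $1/J$ | $J^{-\alpha}$ | $J^{\alpha-1}$ |
| $\lambda_k=\rho^k$ | $1/J$ | $\rho^J$ | $\rho^{-J}/J$ |

In both cases, the total number $JN$ of particles used by greedy resampling has the same order for every ensemble size. For the blind rule, this order decreases with $J$.

For polynomial decay, $N_r/N_{\rm best}\asymp(J/r)^{\alpha-1}$. A local rule can thus reach the optimal order only if its batch size is proportional to $J$. The repair in Remark 4.6 reaches it with $h=\lfloor J/2\rfloor$.

## 6 Conclusion and Outlook

For linear problems in the small-noise regime, greedy resampling can lose a factor polynomial or exponential in the ensemble size. Bounded look-ahead and exchanges do not prevent this, while sampling based on the prior alone attains the optimal worst-case order.

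These are worst-case statements about schemes that carry only the mean from one stage to the next. The constants are not optimised, and the results do not contradict the good performance that Harris and Schillings observed for $J\le10$.

Two questions remain. Our bounds for Greedy can differ by an unbounded factor when $\lambda_2/\lambda_4$ is large, and we have not determined the exact order in that case. For nonlinear problems, Theorem 4.4 assumes exact subspace minimisation, and it would be useful to replace this by a finite run of EKI.

## A Technical results

The first lemma allows us to prescribe the Hessian and the initial error.

**Lemma A.1.** Let $I$ be an index set and let $K$ be the restriction of $\beta R^{-1}$ to $X_I$. Let $H_I$ be symmetric on $X_I$ with $2K\preceq H_I\preceq\mathrm{Id}$, and let $0\ne e^0\in X_I$. There is an admissible pair such that:

- the Hessian is block diagonal, with blocks $H_I$ on $X_I$ and $\beta R^{-1}$ on $X_I^\perp$;
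- $u^*=-e^0$;
- $0<\Phi(u^*)\le\Delta(0)$.

*Proof.* Let $A$ equal $A_I:=(H_I-K)^{1/2}$ on $X_I$ and zero on $X_I^\perp$. Put $u^*=-e^0$ and $y=A_Iu^*+A_I^{-1}Ku^*$. Then $\|A\|\le1$ and $A^\top y=Hu^*$, so $u^*$ is the minimiser. Since $A_I^{-2}\preceq K^{-1}$,

$$0<2\Phi(u^*)=|A_I^{-1}Ku^*|^2+u^{*\top}Ku^*\le2u^{*\top}Ku^*\le u^{*\top}H_Iu^*=2\Delta(0).\qquad∎$$

Now let $(w_k)_{k\in I}$ be positive weights on a finite set. For $T\subseteq I$, define

$$V(x):=\min_{c\in\mathbb R}\sum_{k\in I}w_k^2(x_k-c)^2,\qquad w(T):=\sum_{k\in T}w_k,\qquad v(T):=\sum_{k\in I\setminus T}w_k^2,$$

$$\psi(T):=\min\{V(x):\operatorname{supp}x\subseteq T,\ \langle w,x\rangle=1\},\qquad\psi(\emptyset):=\infty .$$

**Lemma A.2.** Let $\emptyset\ne T\subseteq I$.

1. We have $\psi(T)=v(T)/\big(|T|v(T)+w(T)^2\big)$.
2. If the largest weight occurs at least $2|T|$ times, then $\psi(T)\ge1/(2|T|)$.
3. Suppose that $|I|\le J$, $w(I)=1$ and all $w_k\ge1/(2J)$. Then $\psi(T)-\psi(T\cup\{j\})\ge1/(4J^2)$ for every $j\in I\setminus T$.

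*Proof.* Write $t=|T|$, $W=w(T)$ and $v=v(T)$.

(1) We minimise $\sum_Tw_k^2(x_k-c)^2+vc^2$ subject to $\sum_Tw_k(x_k-c)+Wc=1$. If $v>0$, the Cauchy–Schwarz inequality gives the minimum $(t+W^2/v)^{-1}$. If $v=0$, a constant vector gives zero.

(2) We have $W^2\le t^2w_{\max}^2$ and $v\ge tw_{\max}^2$. Hence $t+W^2/v\le2t$.

(3) Put $v'=v-w_j^2$ and $W'=W+w_j\le1$. Part (1) gives

$$\psi(T)-\psi(T\cup\{j\})=\frac{(v+Ww_j)^2}{(tv+W^2)\big((t+1)v'+W'^2\big)} .$$

Both factors in the denominator are at most $2Jv+W$. For the second factor, use $W'^2\le W+w_j\le W+2Jw_j^2$. The claim follows because $v+Ww_j\ge(2Jv+W)/(2J)$. ∎

## B Proofs of the Main Results

### B.1 Proof of Theorem 4.3

**Step 1: a family of problems.** Take $I\subseteq\{1,\dots,n\}$ with $|I|>J$, and positive weights on $I$ satisfying $\beta w_k/\lambda_k\le w_{\min}/8$. Put

$$W:=w(I),\qquad\delta:=\frac{8\beta}3\sum_{k\in I}\frac{w_k^2}{\lambda_k}\le\frac{w_{\min}W}3 .\tag{B.1}$$

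Write the error $e=u-u^*$ on $I$ as $e_k=w_kz_k$, and define the quadratic form

$$E(z):=\min_{m\in\mathbb R}\Big[\sum_kw_k^2(z_k-m)^2+\delta m^2\Big].$$

Taking $m=0$ shows that $E(z)\le\sum_ke_k^2$. The inequalities $z_k^2\le4(z_k-m)^2+\frac43m^2$ and $8\beta\le\lambda_k$ give $2\beta\sum_ke_k^2/\lambda_k\le E(z)$. Thus Lemma A.1 applies to the matrix defined by $e^\top H_Ie=E(z)$.

The minimiser $m(z)$ is characterised by

$$\sum_kw_k^2\big(z_k-m(z)\big)=\delta\,m(z).\tag{B.2}$$

The bilinear form associated with $E$ is therefore $E(z,z')=\sum_kw_k^2(z_k-m(z))z'_k$.

Choose the initial error $z_k^0:=1+\delta/(Ww_k)$. By (B.1) and (B.2),

$$1\le z_k^0\le\tfrac43,\qquad m(z^0)=1,\qquad E(z^0,z)=\frac\delta W\langle w,z\rangle,\qquad E_0:=E(z^0)\ge\delta .\tag{B.3}$$

Let $\psi_*:=\min_{1\le|T|\le J}\psi(T)$ and $\eta:=\delta/(W^2\psi_*)$. If $\xi$ has at most $J$ nonzero entries, then $E(\xi)\ge V(\xi)\ge\psi_*\langle w,\xi\rangle^2$. Consequently

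$$E(z^0,\xi)^2\le\eta E_0E(\xi).\tag{B.4}$$

**Step 2: choice of weights.** We compare two choices. Both satisfy the condition of Step 1 by Assumption 2.1.

First, let $n_0>J$ attain the maximum in Lemma 4.1, and take $w_k=1$ on $I=\{1,\dots,n_0\}$. Then $\delta=8\beta(n_0-J)/(3s_J)$, and Lemma A.2(1) gives $\psi_*=(n_0-J)/(Jn_0)$. Hence

$$\eta=\frac{8\beta J}{3s_Jn_0}\le\frac{16\beta}{3\cdot2s_J}.$$

Second, if $n\ge2J$, take $w_k=\min(\lambda_k,\lambda_{2J})$ on $I=\{1,\dots,n\}$. Then $W=\Theta_{2J}$ and $\delta\le8\beta W/3$, and Lemma A.2(2) gives $\psi_*\ge1/(2J)$. Hence

$$\eta\le\frac{16\beta}{3\,\Theta_{2J}/J}.$$

By Lemma 4.1, either $2s_J\ge\tau_J/2$, or $n\ge2J$ and $\Theta_{2J}/J\ge\tau_J/2$. One of the two choices therefore has $\eta\le32\beta/(3\tau_J)$. Fix this choice. Then $\eta N_0\le1/4$.

**Step 3: damped stages.** Let $z^t$ describe the error on $I$ after stage $t$, and put $\xi^t=z^t-z^{t-1}$. Taylor expansion at $u_t$, condition (3.2) and the block structure of $H$ give

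$$\Phi(u_{t-1})-\Phi(u_t)\ge\tfrac12(u_t-u_{t-1})^\top H(u_t-u_{t-1})\ge\tfrac12E(\xi^t).$$

Thus $\sum_tE(\xi^t)\le2\Delta(0)=E_0$. For $N\le N_0$, inequality (B.4) and Cauchy–Schwarz yield

$$E(z^0,z^N)\ge E_0-\sqrt{\eta E_0}\sqrt{NE_0}\ge E_0/2 .\tag{B.5}$$

Cauchy–Schwarz for the form $E$ now gives $2\Delta(u_N)\ge E(z^N)\ge E_0/4$. This proves part 1.

**Step 4: exact stages.** Put $T=\mathcal J_t\cap I$. Minimising jointly over $m$ and $(z_k)_{k\in T}$ shows that an exact stage replaces every $z_k$ with $k\in T$ by

$$m'=\frac{\sum_{k\in I\setminus T}w_k^2z_k}{v(T)+\delta},$$

and that $m'$ is the new value of $m(z)$. In particular, an exact stage is a linear map with nonnegative entries.

The cone $\mathcal C:=\{z:z_k\ge m(z)\text{ for all }k\}$ contains $z^0$. It is invariant under exact stages, because for $z\in\mathcal C$, equation (B.2) gives

$$(v(T)+\delta)\big(m(z)-m'\big)=\sum_{k\in T}w_k^2\big(z_k-m(z)\big)\ge0 .$$

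For $z\in\mathcal C$, equations (B.1) and (B.2) also give $m(z)\ge0$ and

$$\langle w,z\rangle\le Wm(z)+\frac{\delta\,m(z)}{w_{\min}}\le\frac43Wm(z).$$

For $N\le N_0$, equations (B.3) and (B.5) imply $\langle w,z^N\rangle\ge\frac12\langle w,z^0\rangle\ge W/2$. Hence $z_k^N\ge m(z^N)\ge3/8\ge z_k^0/4$ for every $k$.

This holds for every sequence of at most $N_0$ exact stages. Split an arbitrary sequence into such pieces. Linearity and nonnegativity give $z^N\ge4^{-\lceil N/N_0\rceil}z^0$ componentwise. By (B.3), $E(z^0,z^N)\ge4^{-\lceil N/N_0\rceil}E_0$, and therefore $E(z^N)\ge16^{-\lceil N/N_0\rceil}E_0$. The last inequality of the theorem follows from $N_0\ge\tau_J/(86\beta)$ and $86\log16<240$. ∎

### B.2 Proof of Theorem 4.2

Suppose first that $\sum_{k>2J}\lambda_k\ge\Theta_{4r}/2$. Lemma 4.1 gives $\tau_J\ge\Theta_{4r}/(4J)\ge80\beta$, and Theorem 4.3 proves the claim. We may therefore assume that

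$$\sum_{k\le2J}\min(\lambda_k,\lambda_{4r})\ge\Theta_{4r}/2 .\tag{B.6}$$

**Step 1: weights.** For $1\le j\le J$, let $\nu_j:=\min(\lambda_{2j},\lambda_{4r})$, and put $\Sigma_0:=\sum_j\nu_j$. The sequence $\nu_j$ is nonincreasing and its first $2r$ terms are equal. The left side of (B.6) is at most $\nu_1+2\Sigma_0\le\frac52\Sigma_0$. Thus $\Sigma_0\ge\Theta_{4r}/5$.

Let $h$ be the number of indices $j$ with $\nu_j\ge\Sigma_0/(2J)$. Then $2r\le h\le J$ and $\Sigma_1:=\sum_{j\le h}\nu_j\ge\Sigma_0/2$. Define

$$w_j:=\frac{\nu_j}{\Sigma_1}\ge\frac1{2J}\quad(1\le j\le h),\qquad\delta:=\frac{32\beta J}{\Sigma_1}\le\frac{320\beta J}{\Theta_{4r}}\le1 .$$

These weights sum to one. From now on, $V$ and $\psi$ refer to them.

**Step 2: the problem.** Define

$$P:=\{1,3,\dots,2h-1\},\qquad Q:=\{2,4,\dots,2h\},\qquad L:=\{2h+1,\dots,h+J\},$$

so that $|P\cup L|=|Q\cup L|=J$. The set $L$ may be empty. On $I=P\cup Q\cup L$, write the error as

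$$e_{2j-1}=4\sqrt J\,w_jx_j,\qquad e_{2j}=4\sqrt J\,w_jx_j',\qquad e_k=\sqrt{2/J}\,z_k\quad(k\in L).$$

With $a:=\langle w,x\rangle$ and $b:=\langle w,x'\rangle$, set

$$E(x,x',z):=9J\,V(x)+9J\,V(x')+\frac1J\sum_{k\in L}(z_k-a+b)^2+(a-b)^2+\delta(a^2+b^2).$$

We check the two bounds required by Lemma A.1. The last three terms sum to at most $\frac2J\sum_kz_k^2+7(a^2+b^2)$. Moreover, $V(x)\le\sum_jw_j^2x_j^2$ and $a^2\le J\sum_jw_j^2x_j^2$, and likewise for $x'$. Hence $E\le|e|^2$.

For the lower bound, $\lambda_{2j-1}\ge\nu_j$ and $w_j\le2Jw_j^2$ give

$$2\beta\sum_{k\in P}\frac{e_k^2}{\lambda_k}\le\delta\sum_jw_jx_j^2=\delta a^2+\delta\min_c\sum_jw_j(x_j-c)^2\le\delta a^2+2J\,V(x).$$

The same estimate holds on $Q$, with $b$ and $x'$. On $L$, the inequality $8\beta\le\lambda_k$ gives

$$2\beta\sum_{k\in L}\frac{e_k^2}{\lambda_k}\le\frac1{2J}\sum_{k\in L}z_k^2\le\frac1J\sum_{k\in L}(z_k-a+b)^2+(a-b)^2 .$$

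Adding the three estimates gives $2\beta\sum_{k\in I}e_k^2/\lambda_k\le E$.

Lemma A.1 now provides an admissible pair with $2\Delta=E$ on $X_I$ and any prescribed nonzero initial error in $X_I$. Coordinates outside $I$ are decoupled and have zero error, so selecting them has no effect.

For real $a,b$, let $Z(a,b)$ denote the error with $x=a\mathbf1$, $x'=b\mathbf1$ and $z=(a-b)\mathbf1$. Then

$$E(Z(a,b))=(a-b)^2+\delta(a^2+b^2).\tag{B.7}$$

We choose the initial error $Z(1+\delta,1)$.

**Step 3: the value of an index set.** Suppose that a stage starts at $Z(a,b)$ with $a=(1+\delta)b\ne0$. Subtract an increment $(\xi,\xi',\zeta)$, and put $\theta=\langle w,\xi\rangle$ and $\theta'=\langle w,\xi'\rangle$. The form $V$ is invariant under adding constant vectors, and $a-b=\delta b$. Expanding the squares therefore shows that $E$ changes by

$$-2f\theta+E(\xi,\xi',\zeta),\qquad f:=\delta(a+b)\ne0 .$$

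Let the increment be supported on $T$. Identify $T\cap P$ and $T\cap Q$ with subsets $T_P$ and $T_Q$ of $\{1,\dots,h\}$, and put $\gamma:=1+|L\setminus T|/J\in[1,2]$. For given $\theta$ and $\theta'$, the smallest value of $E(\xi,\xi',\zeta)$ is

$$\big(\delta+9J\psi(T_P)\big)\theta^2+\big(\delta+9J\psi(T_Q)\big)\theta'^2+\gamma(\theta-\theta')^2 .$$

An infinite coefficient means that the corresponding variable must vanish. Minimising over $\theta'$ and then over $\theta$, we find that the largest decrease of $E$ available on $T$ is $f^2/\kappa(T)$, where

$$\kappa(T):=\delta+9J\psi(T_P)+\gamma-\frac{\gamma^2}{\gamma+\delta+9J\psi(T_Q)} .\tag{B.8}$$

This decrease is positive exactly when $T\cap P\ne\emptyset$. For such $T$, Lemma A.2 gives two facts.

- **(i)** Suppose that $T$ has $m\le r$ indices outside $P\cup L$. Removing them raises $\kappa$ by at most $8m/(9J)$. Indeed, only the last term of (B.8) changes. If $T_Q\neq\emptyset$, it is at most $4/(9J\psi(T_Q))\le8m/(9J)$ by Lemma A.2(2), and otherwise it is zero.
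- **(ii)** Suppose that $T\subseteq P\cup L$. Adding any unused index of $P\cup L$ lowers $\kappa$ by at least $1/J$. An index of $L$ lowers $\gamma$ by $1/J$, and an index of $P$ lowers $9J\psi(T_P)$ by at least $9/(4J)$ by Lemma A.2(3).

**Step 4: every $r$-local rule selects $P\cup L$.** We show by induction over the moves that the current set is contained in $P\cup L$. This holds for the empty set and is preserved by discarding indices.

Let $T$ be the set after an optimal batch has been added. Then $T\cap P\ne\emptyset$. Otherwise its decrease would be zero, while a batch of the same size containing an index of $P$ would give a positive decrease.

Suppose that $T$ has $m\ge1$ indices outside $P\cup L$. They all belong to the last batch, so $m\le r$. Since $|T|\le J=|P\cup L|$, we can replace them by $m$ unused indices of $P\cup L$. By (i) and (ii), this lowers $\kappa$ by at least $m/(9J)$, contradicting the optimality of the batch. The final set has $J$ elements and therefore equals $P\cup L$.

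**Step 5: the orbit.** The exact stage on $P\cup L$ leaves $x'=b\mathbf1$ fixed. It makes the first three terms of $E$ vanish and minimises (B.7) over the first argument. The new error is thus $Z(a',b)$ with $a'=b/(1+\delta)$.

The form $E$ is invariant under $(x,x',z)\mapsto(x',x,-z)$, which exchanges $P$ and $Q$. This map takes the new error to

$$Z(b,a')=(1+\delta)^{-1}Z(a,b).$$

Steps 3 and 4 therefore apply to the next stage with $P$ and $Q$ exchanged. By induction, the rule alternates between $P\cup L$ and $Q\cup L$, and

$$\Delta(u_N)=(1+\delta)^{-2N}\Delta(0)\ge\exp\Big(-\frac{640\,\beta JN}{\Theta_{4r}}\Big)\Delta(0).\qquad∎$$

### B.3 Proof of Theorem 4.4

Let $f(x):=\Phi(R^{1/2}x)/\beta$, with minimiser $x^*$ and minimum $f^*$. This change of variables preserves every space $X_T$. Put

$$d_k:=\frac{9\lambda_k}{8\beta}\ge1+\frac{\lambda_k}\beta,\qquad\tau:=\frac{9\tau_J}{8\beta}.$$

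The function $f$ is $1$-strongly convex and satisfies

$$f(x+\xi)\le f(x)+\langle\nabla f(x),\xi\rangle+\tfrac12\sum_kd_k\xi_k^2 .\tag{B.9}$$

The definitions of $p$ and $q$, together with $s_J\le\tau_J$, give

$$(1-p_k)d_k=\tau q_k\le\tau .\tag{B.10}$$

Let $x$ be the current point. Set

$$\sigma:=\frac1{4\tau},\qquad z:=\frac{x+\sigma x^*}{1+\sigma},\qquad e:=z-x^*,\qquad g:=\nabla f(z),\qquad\tilde g:=\nabla f(x),$$

so that $x=z+\sigma e$. Convexity gives $f(x+\xi)\ge f(z)+\langle g,\sigma e+\xi\rangle$. Combining this with (B.9) for $\xi_k=(g_k-\tilde g_k)/d_k$ yields

$$D:=f(x)-f(z)-\sigma\langle g,e\rangle\ge\frac12\sum_k\frac{(\tilde g_k-g_k)^2}{d_k}.\tag{B.11}$$

Let $G_p$ and $G_q$ be the expected decreases of $f$ in an exact stage with inclusion probabilities $p$ and $q$. We bound each by testing one point of the affine space.

For $p$, take the point that equals $z$ on the selected indices and $x$ elsewhere. Applying (B.9) at $z$ and using (B.10), we obtain

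$$G_p\ge D+\sigma\langle g,e\rangle-\sigma\sum_k(1-p_k)g_ke_k-\tfrac12\tau\sigma^2|e|^2 .$$

For $q$, subtract $\tilde g_k/d_k$ from each selected coordinate of $x$. This gives $G_q\ge\frac12\sum_kq_k\tilde g_k^2/d_k$. Now use (B.10), (B.11), $q_k\le1$ and the elementary inequality $\frac14(\tilde g_k-g_k)^2+\frac12\tilde g_k^2\ge\frac16g_k^2$. We find

$$\tfrac12D+G_q\ge\sum_k\frac{q_kg_k^2}{6d_k}=\sum_k(1-p_k)\frac{g_k^2}{6\tau}.$$

Since $\sigma g_ke_k\le g_k^2/(6\tau)+\frac32\tau\sigma^2e_k^2$, adding the two estimates gives

$$G_p+G_q\ge\tfrac12D+\sigma\langle g,e\rangle-2\tau\sigma^2|e|^2=\tfrac12D+\sigma Y,\qquad Y:=\langle g,e\rangle-\tfrac12|e|^2 .$$

Strong convexity implies $f(z)-f^*\le Y$. It also implies $|e|^2\le\langle g,e\rangle$, and hence $\langle g,e\rangle\le2Y$. Therefore

$$f(x)-f^*=D+\sigma\langle g,e\rangle+f(z)-f^*\le D+(1+2\sigma)Y .$$

As $D\ge0$ and $\sigma/(1+2\sigma)\le1/2$, the expected decrease under Algorithm Blind is

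$$\frac{G_p+G_q}2\ge\frac{\sigma}{2(1+2\sigma)}\big(f(x)-f^*\big)=\frac{f(x)-f^*}{8\tau+4}=\frac{\beta}{9\tau_J+4\beta}\big(f(x)-f^*\big).$$

Iterating conditional expectations completes the proof. ∎
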